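# Well-posedness of port-Hamiltonian boundary control systems of arbitrary order on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study well-posedness, with square integrable inputs and outputs, of complex port-Hamiltonian systems of order $N$ with invertible leading coefficient and $C^1$ Hamiltonian density. For $N\ge3$ and full boundary control and observation, we characterize the boundary matrices for which the system is well-posed for every density. Neither passivity nor semigroup generation is assumed. In contrast to orders one and two, the condition requires dissipation, and well-posedness for a single density already forces the semigroup to be smoothing. For impedance energy-preserving systems of order $N\ge2$, with any number of inputs and any fixed density, we show that well-posedness is equivalent to a rank condition, and we find the exact growth exponent of the transfer function on a vertical line. A sixth-order example shows that, without energy preservation, well-posedness for a fixed density can depend on the continued fraction of a coefficient.

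**Key words.** Port-Hamiltonian systems, boundary control, well-posedness, transfer function, dispersive equations

## 1. Introduction

A boundary control system is well-posed if its state and output depend continuously on the initial state and the input, with signals measured in $L^2$. Much of the feedback theory of infinite-dimensional systems takes this property as its hypothesis [10, 18]. For port-Hamiltonian systems one would like to read it off from the matrices that define the inputs and outputs.

We consider this question for the class of systems introduced by Le Gorrec, Zwart and Maschke [12]:
$$
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)&=\sum_{j=0}^N P_j\frac{\partial^j}{\partial\zeta^j}(\mathcal Hx)(\zeta,t),\qquad \zeta\in(0,1),\ t>0,\\
u(t)&=W_{B,1}\tau(\mathcal Hx)(t),\qquad 0=W_{B,2}\tau(\mathcal Hx)(t),\\
y(t)&=W_C\tau(\mathcal Hx)(t).
\end{aligned}\tag{1.1}
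$$
Here $x(\zeta,t)\in\mathbb C^n$, $u(t),y(t)\in\mathbb C^m$, and
$$
\tau(h)=(z_0,\dots,z_{N-1}),\qquad z_j=\big(h^{(j)}(1),h^{(j)}(0)\big)\in\mathbb C^{2n}.
$$
The matrix $P_N$ is invertible, and the density $\mathcal H$ is positive definite and of class $C^1$; see Assumption 3.1. The case $m=nN$ is called full control and observation.

For $N=1$ and smoothly diagonalizable $P_1\mathcal H$, well-posedness is equivalent to semigroup generation [19]. Elghazi, Jacob and Zwart treated $N=2$, first for constant densities [6] and then for $C^1$ densities [7]. They proved that the system with full control and observation is well-posed exactly when one block of the input matrix is invertible, and they gave a sufficient condition for fewer inputs. For $N\ge3$, the generators of contraction semigroups are known [1, 12], and boundary conditions that strictly dissipate all traces yield admissible observations [9, Appendix A]. There are also trace estimates for particular equations, such as the Korteweg–de Vries equation [3]. We know of no characterization of well-posedness beyond order two.

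We obtain two characterizations. Put $\ell=\lfloor (N-1)/2\rfloor$.

Theorem 3.8 concerns $N\ge3$ and $m=nN$. The system is well-posed for every density if and only if the homogeneous boundary conditions determine the traces of order greater than $\ell$ from the others and satisfy an explicit dissipation inequality for the traces of order $\ell$. The first requirement is the analogue of the condition in [7]. The second has no counterpart for $N\le2$. Section 5.3 explains why the theorem quantifies over densities: for one fixed set of boundary matrices, the well-posed members of a one-parameter family of constant densities form a countable dense set.

Theorem 4.2 concerns impedance energy-preserving systems with arbitrary $N\ge2$, arbitrary $m$ and a fixed density. Such a system is well-posed if and only if, under the homogeneous boundary conditions, the output depends on $z_0$ alone. This forces $m\le 2n$. Two is therefore the highest order at which an energy-preserving system with full control and observation can be well-posed.

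As in [7, 19], we obtain (1.1) by feedback from a reference system. The resulting criterion is a version of the uniform Lopatinskii condition of Kreiss [11]. To evaluate it we split solutions into waves and boundary layers, an idea going back to Birkhoff [2]. The splitting used here allows the eigenvalues of $P_N\mathcal H$ to cross.

Section 2 collects the facts we need from systems theory. Section 3 treats full control and observation, and Section 4 treats passive systems with any number of inputs. Examples are given in Section 5, and Section 6 describes what remains open.

**Notation.** We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the state space norm and for operator norms. A prime denotes a derivative in $\zeta$. The constants implied by $\lesssim$ and $O(\cdot)$ do not depend on the frequency or on the solution. We often omit the index of a sequence.

## 2. Boundary control and observation systems

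Let $X,U,Y$ be Hilbert spaces, with $U$ and $Y$ finite-dimensional. Let $\mathcal A,\mathcal B,\mathcal C$ be linear maps from $D(\mathcal A)\subset X$ to $X,U,Y$, with $\mathcal B$ surjective. We consider
$$
\dot x=\mathcal Ax,\qquad u=\mathcal Bx,\qquad y=\mathcal Cx,\tag{2.1}
$$
and put $A=\mathcal A|_{\ker\mathcal B}$.

**Definition 2.1** ([10, Chapters 11–13]). We call (2.1) a *boundary control and observation system* if $A$ generates a $C_0$-semigroup and $\mathcal C$ is bounded on $D(A)$ with the graph norm. We call it *well-posed* if, in addition, for some $T>0$ all classical solutions satisfy
$$
\|x(T)\|^2+\int_0^T|y|^2\,dt\lesssim\|x(0)\|^2+\int_0^T|u|^2\,dt .
$$
It is *impedance passive* if $U=Y$ and $\operatorname{Re}\langle\mathcal Ax,x\rangle\le\operatorname{Re}\langle\mathcal Bx,\mathcal Cx\rangle$ on $D(\mathcal A)$. It is *impedance energy-preserving* if equality holds.

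For $s$ in the resolvent set of $A$, the transfer function is given by $\mathcal G(s)u=\mathcal Cx$, where $x$ is the unique solution of $\mathcal Ax=sx$, $\mathcal Bx=u$. A well-posed system is *regular* if $\mathcal G(s)$ converges as $s\to+\infty$ along the real axis.

**Theorem 2.2.** *Let (2.1) be a boundary control and observation system.*

*(a) ([10, Chapter 13], [16, Theorem 4.3.7]) If it is well-posed and $r$ exceeds the growth bound of the semigroup, then for $\operatorname{Re}s>r$*
$$
\|\mathcal G(s)\|\lesssim1,\qquad \|\mathcal C(s-A)^{-1}\|\lesssim(\operatorname{Re}s-r)^{-1/2}.
$$

*(b) ([18], [10, Theorem 13.1.12]) Suppose it is well-posed, $F\in\mathcal L(Y,U)$, and $(I+F\mathcal G(s))^{-1}$ exists and is bounded on a right half-plane. Then $(\mathcal A,\mathcal B+F\mathcal C,\mathcal C)$ is a well-posed boundary control and observation system.*

*(c) ([15, Theorem 5.1]) If it is impedance passive and $\mathcal G$ is bounded on a vertical line in the open right half-plane, then it is well-posed.*

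We will use the following consequence of (a):
$$
|\mathcal Cx|^2\lesssim\|x\|\,\|(s-A)x\|,\qquad x\in D(A),\ \operatorname{Re}s=r.\tag{2.2}
$$
To obtain it, put $f=(s-A)x$, write $x=(s+\rho-A)^{-1}(\rho x+f)$, and choose $\rho=\|f\|/\|x\|$.

## 3. Analysis of well-posedness

The following hypotheses hold in the rest of the paper.

**Assumption 3.1.**

- $N\ge2$. The matrices $P_1,\dots,P_N\in\mathbb C^{n\times n}$ satisfy $P_j^*=(-1)^{j+1}P_j$, and $P_N$ is invertible.
- $P_0\in L^\infty((0,1);\mathbb C^{n\times n})$.
- $\mathcal H$ is a *density*: it belongs to $C^1([0,1];\mathbb C^{n\times n})$ and is Hermitian and positive definite at every point.
- $0<m\le nN$, $W_{B,1},W_C\in\mathbb C^{m\times2nN}$ and $W_{B,2}\in\mathbb C^{(nN-m)\times2nN}$. The rows of these three matrices are jointly linearly independent.

The state space is $X=L^2((0,1);\mathbb C^n)$ with $\langle f,g\rangle=\frac12\int_0^1g^*\mathcal Hf\,d\zeta$. We always write $h=\mathcal Hx$. Let $\mathcal A_ex=\sum_jP_jh^{(j)}$ on the domain $\{x:h\in H^N\}$. Then (1.1) has the form (2.1), with $\mathcal A$ the restriction of $\mathcal A_e$ by $W_{B,2}\tau(h)=0$. Set
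$$
W_B=\begin{bmatrix}W_{B,1}\\W_{B,2}\end{bmatrix},\qquad V=\ker W_B,\qquad F_j=\{z\in\mathbb C^{2nN}:z_0=\dots=z_{j-1}=0\}.
$$

Integration by parts gives
$$
\operatorname{Re}\langle\mathcal A_ex,x\rangle=Q(\tau(h))+\tfrac12\operatorname{Re}\int_0^1h^*P_0h\,d\zeta,\tag{3.1}
$$
where
$$
Q(\tau(h))=\frac14\sum_{j=1}^N\sum_{p=0}^{j-1}(-1)^p\Big[(h^{(p)})^*P_jh^{(j-1-p)}\Big]_0^1 .
$$
Thus $Q$ is the difference of two copies of one Hermitian form, which is nondegenerate because $P_N$ is invertible. Hence $Q$ has signature $(nN,nN)$.

The matrix $J=i^{N-1}P_N$ is Hermitian, and we put $[v]=v^*Jv$. For $z\in F_\ell$ we always write $z_\ell=(a,b)$. For odd $N$,
$$
Q(z)=\tfrac14([a]-[b]),\qquad z\in F_\ell.\tag{3.2}
$$

**Remark 3.2.** If $P_0=0$ and $Q\le0$ on the $nN$-dimensional space $V$, then $A$ generates a contraction semigroup [1, 12]. If moreover $Q=0$ on $V$, then $A$ is skew-adjoint. A nonzero $P_0$ is a bounded perturbation.

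For $s\in\mathbb C$ let $\mathcal N(s)=\{\tau(h):\mathcal A_ex=sx\}$, a space of dimension $nN$. We define the cone
$$
\mathcal K_{\mathcal H}=\Big\{\lim_{\nu\to\infty}z^\nu:\ z^\nu\in\mathcal N(s_\nu),\ \operatorname{Re}s_\nu\to\infty\Big\}.
$$
It does not depend on the choice of inputs and outputs.

**Proposition 3.3.** *If $V\cap\mathcal K_{\mathcal H}=\{0\}$, then (1.1) is well-posed. For $m=nN$ the converse holds.*

*Proof.* By compactness of the unit sphere, $V\cap\mathcal K_{\mathcal H}=\{0\}$ is equivalent to
$$
|z|\lesssim|W_Bz|\quad\text{for all }z\in\mathcal N(s)\text{ and all }s\text{ in some right half-plane}.\tag{3.3}
$$
If $m=nN$, then $|z|\lesssim|W_Bz|+|W_Cz|$, so well-posedness implies (3.3) by Theorem 2.2(a).

Now assume (3.3). Write $Q(z)=|W_+z|^2-|W_-z|^2$, where $W_\pm$ have $nN$ rows each and together form an invertible matrix. Consider $\mathcal A_e$ with input $W_+\tau(h)$ and output $\tau(h)$. By Remark 3.2 this is a boundary control and observation system. It is well-posed because
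$$
\tfrac{d}{dt}\|x\|^2+2|W_-\tau(h)|^2\le2|W_+\tau(h)|^2+c\|x\|^2 .
$$
Its transfer function $\mathcal G_e(s)$ has range $\mathcal N(s)$ and satisfies $W_+\mathcal G_e(s)=I$. For $F=W_B-W_+$, the square matrix $I+F\mathcal G_e(s)=W_B\mathcal G_e(s)$ is uniformly bounded below by (3.3). By Theorem 2.2(b), the system with input $W_B\tau(h)$ and output $\tau(h)$ is well-posed. Setting the last $nN-m$ inputs to zero and multiplying the output by $W_C$ gives (1.1). ∎

To determine $\mathcal K_{\mathcal H}$ we need to describe solutions for large $|s|$. The matrix $S=(\mathcal HJ)^{-1}$ is self-adjoint for the inner product $v^*\mathcal H(\zeta)^{-1}w$. Let $E_\pm(\zeta)$ be its positive and negative spectral subspaces, and let $K=|S|^{1/N}$. The form $[\cdot]$ is positive definite on $E_+$ and negative definite on $E_-$. By the holomorphic functional calculus, $K$ and the two spectral projections are $C^1$ in $\zeta$.

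Write $s\neq0$ as
$$
s=i\sigma k^N,\qquad\sigma\in\{1,-1\},\qquad|\arg k|\le\frac{\pi}{2N}.
$$
Then $\operatorname{Re}s>0$ means $\sigma\operatorname{Im}k<0$. For $q$ modulo $2N$, let $\xi_q=e^{i\pi q/N}$ and let $\Pi_q$ be the spectral projection onto $E_{\sigma(-1)^q}$. Given $x\in D(\mathcal A_e)$, put $f=(s-\mathcal A_e)x$ and define the *amplitudes*
$$
w_q=\frac1N\Pi_q\sum_{j=0}^{N-1}(ik\xi_qK)^{-j}h^{(j)},\qquad M=\max_{q,\zeta}|w_q(\zeta)| .
$$
For $0<|p|<N$, the sum of $\xi_q^p$ over all $q$ of one parity is zero. Hence
$$
h^{(j)}=\sum_q(ik\xi_qK)^jw_q,\qquad0\le j<N.\tag{3.4}
$$
The differential equation reads
$$
h^{(N)}=\sigma(ik)^NSh-P_N^{-1}\Big(f+\sum_{j<N}P_jh^{(j)}\Big),
$$
and we have $\sigma(ik)^NS\,\Pi_q=(ik\xi_qK)^N\Pi_q$. Differentiating $w_q$ therefore gives, for $|k|\ge1$,
$$
w_q'=ik\xi_qKw_q+O\Big(\sum_p|w_p|+|k|^{1-N}|f|\Big).\tag{3.5}
$$
We call $w_0$ and $w_N$ the *waves*. The other amplitudes are boundary layers.

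A *high-frequency sequence* is a sequence of pairs $(s,x)$ with $|s|\to\infty$, $M$ bounded and $|k|^{1-N}\|f\|\to0$. We always pass to a subsequence along which $\sigma$ is constant, $\operatorname{Im}k$ converges in $[-\infty,\infty]$, and the limits $w_q^0=\lim w_q(0)$ and $w_q^1=\lim w_q(1)$ exist.

**Lemma 3.4.** *A high-frequency sequence has the following properties.*

*(a) $w_q^1=w_{-q}^0=0$ for $0<q<N$. If all limits $w_q^0,w_q^1$ vanish, then $M\to0$.*

*(b) If $\operatorname{Im}k\to+\infty$, then $w_0^1=w_N^0=0$. If $\operatorname{Im}k\to-\infty$, then $w_0^0=w_N^1=0$.*

*(c) If $\operatorname{Im}k$ is bounded, then $w_0^0=w_N^0=0$ is equivalent to $w_0^1=w_N^1=0$. Both hold if in addition $f=0$ and $\|x\|\to0$.*

*Proof.* Let $r_q=(w_q^*\mathcal H^{-1}w_q)^{1/2}$. By (3.5), almost everywhere
$$
r_q'=-\operatorname{Im}(k\xi_q)\,\varkappa_q\,r_q+O\Big(\sum_pr_p+|k|^{1-N}|f|\Big),
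$$
where $\varkappa_q$ is a Rayleigh quotient of $K$ and so lies between two positive constants. If $\operatorname{Im}(k\xi_q)\to+\infty$, integration from $0$ gives, uniformly in $\zeta$,
$$
r_q(\zeta)\le e^{-c\operatorname{Im}(k\xi_q)\zeta}\,r_q(0)+o(1).
$$
If $\operatorname{Im}(k\xi_q)\to-\infty$, the mirror estimate holds from $\zeta=1$. For $0<q<N$ we have $\pm\operatorname{Im}(k\xi_{\pm q})\ge|k|\sin\frac{\pi}{2N}$. This proves (b) and the first part of (a), and also the second part of (a) when $|\operatorname{Im}k|\to\infty$. It shows as well that the layers tend to zero in $L^1$.

If $\operatorname{Im}k$ is bounded, Gronwall's inequality gives
$$
(r_0+r_N)(\zeta)\lesssim(r_0+r_N)(\tilde\zeta)+o(1)
$$
uniformly in $\zeta,\tilde\zeta\in[0,1]$. This proves the rest of (a) and the equivalence in (c). If $f=0$, the equation and interpolation give $\|h^{(j)}\|_{L^2}\lesssim|k|^j\|x\|$, so $\|w_q\|_{L^2}\lesssim\|x\|$. Integrating over $\tilde\zeta$ completes the proof of (c). ∎

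The next lemma recovers all limit amplitudes from the traces of order $\ell$.

**Lemma 3.5.** *There are numbers $\beta_0,\dots,\beta_N$, depending only on $N$ and with $\beta_0\beta_N\ne0$, with the following property. Suppose the traces $z=\tau(h)$ of a high-frequency sequence satisfy*
$$
k^{-\ell}z_\ell\to(a,b),\qquad k^{-j}z_j\to0\quad(\ell<j<N).\tag{3.6}
$$
*Then, for $0\le q\le N$,*
$$
w_q^0=\beta_q(iK(0))^{-\ell}\Pi_q(0)b,\qquad w_{-q}^1=\overline{\beta_q}\,(iK(1))^{-\ell}\Pi_q(1)a.\tag{3.7}
$$
*If $N$ is even, then also $a\in E_\sigma(1)$, $b\in E_\sigma(0)$ and $\beta_N=(-1)^\ell\overline{\beta_0}$.*

*Furthermore, for all $x\in D(\mathcal A_e)$ and all sufficiently large $|s|$,*
$$
M\lesssim|k|^{-\ell}|\tau(h)|+|k|^{1-N}\|f\|.\tag{3.8}
$$

*Proof.* By (3.4) and Lemma 3.4(a),
$$
\sum_{q=0}^N\xi_q^jw_q^0=\delta_{j\ell}(iK(0))^{-\ell}b,\qquad\ell\le j<N.
$$
The spectral projections separate even from odd $q$. Each parity class in $\{0,\dots,N\}$ has $N-\ell$ members, except the odd class for even $N$, which has $N-\ell-1$.

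On a class with $N-\ell$ members, let $(\beta_q)$ be the unique solution of the Vandermonde system $\sum\xi_q^j\beta_q=\delta_{j\ell}$, $\ell\le j<N$. No $\beta_q$ is zero, since otherwise the equations with $j>\ell$ would force all of them to be zero. On the exceptional class these equations give $w_q^0=0$, and hence $\Pi_q(0)b=0$. There we set $\beta_q=0$.

This proves (3.7) at $0$. At $1$ the argument is the same, with $\xi_{-q}=\overline{\xi_q}$. For even $N$, the identity $\xi_{N-q}=-\overline{\xi_q}$ and uniqueness give $\beta_{N-q}=(-1)^\ell\overline{\beta_q}$.

If (3.8) failed, there would be a high-frequency sequence with $M=1$ satisfying (3.6) with $a=b=0$. By (3.7), this contradicts Lemma 3.4(a). ∎

For the necessity of our conditions we must also follow the waves across the interval. Call $\mathcal H$ *simple* if $S(\zeta)$ has $n$ distinct eigenvalues for every $\zeta$. In that case there are $C^1$ vectors $e_j(\zeta)$, $C^1$ functions $\kappa_j>0$ and signs $\epsilon_j$ with
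$$
e_p^*Je_j=\epsilon_j\delta_{pj},\qquad Se_j=\epsilon_j\kappa_j^Ne_j .
$$
Conversely, any such $J$-orthonormal frame and any pointwise distinct $\kappa_j$ define a simple density $\mathcal H=\sum_j\kappa_j^{-N}e_je_j^*$. The $J$-unitary group is connected, so the frames at $0$ and at $1$ can be prescribed independently.

We write $a=\sum a_je_j(1)$ and $b=\sum b_je_j(0)$, and define real numbers $t_j,\gamma_j$ by
$$
t_j=\int_0^1\kappa_j\,d\zeta,\qquad i\gamma_j=\epsilon_j\int_0^1\Big(e_j^*Je_j'+\frac{i^{N-1}}Ne_j^*P_{N-1}e_j\Big)d\zeta .
$$

**Lemma 3.6.** *Let $\mathcal H$ be simple, and consider a high-frequency sequence with $f=0$ and $\operatorname{Im}k$ bounded. For $q\in\{0,N\}$ write $w_q=\sum c_{qj}e_j$, summed over the $j$ with $\epsilon_j=\sigma(-1)^q$. Then*
$$
c_{qj}(1)=e^{i\xi_qkt_j-i\gamma_j}\Big(\frac{\kappa_j(0)}{\kappa_j(1)}\Big)^{(N-1)/2}c_{qj}(0)+o(1).\tag{3.9}
$$

*Proof.* We have $c_{qj}=\frac{\epsilon_j}N\sum_{p<N}(ik\xi_q\kappa_j)^{-p}e_j^*Jh^{(p)}$. Differentiate this and insert (3.4). The layers, and the terms containing $P_p$ with $p<N-1$, tend to zero in $L^1$. The vector $c=(c_{qj})$ therefore satisfies
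$$
c'=(ik\Delta+\Gamma)c+o_{L^1}(1),\qquad\Delta=\operatorname{diag}(\xi_q\kappa_j).
$$
Here $\Gamma$ is continuous and independent of $k$, with diagonal entries
$$
-\frac{N-1}2\frac{\kappa_j'}{\kappa_j}-\epsilon_j\Big(e_j^*Je_j'+\frac{i^{N-1}}Ne_j^*P_{N-1}e_j\Big).
$$
Multiply each component by the integrating factor of its diagonal part. The resulting functions $\tilde c_\mu$ are bounded in $W^{1,1}$. Up to $o(1)$, the difference $\tilde c_\mu(1)-\tilde c_\mu(0)$ is a sum over $\nu\ne\mu$ of integrals
$$
\int_0^1\psi_{\mu\nu}(\zeta)\exp\Big(ik\int_0^\zeta(\Delta_\nu-\Delta_\mu)\Big)\tilde c_\nu(\zeta)\,d\zeta,
$$
with fixed continuous $\psi_{\mu\nu}$. The function $\Delta_\nu-\Delta_\mu$ is $C^1$ and has no zero. Approximating $\psi_{\mu\nu}$ uniformly by $C^1$ functions and integrating by parts shows that these integrals tend to zero. ∎

Suppose that, in addition, (3.6) holds and $e^{ikt_j}\to\mu_j$. We insert (3.7) into (3.9). For odd $N$ we have $\ell=(N-1)/2$, so the powers of $\kappa_j$ cancel and
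$$
a_j=g_j\,\mu_j^{\sigma\epsilon_j}\,b_j,\qquad|g_j|=1,\tag{3.10}
$$
where $g_j$ depends on the sequence only through $\sigma$. For even $N$ and $\epsilon_j=\sigma$, the two waves give
$$
a_j=g_j\lambda_jb_j=g_j\lambda_j^{-1}b_j,\qquad g_j=e^{-i\gamma_j}\Big(\frac{\kappa_j(0)}{\kappa_j(1)}\Big)^{1/2},\quad\lambda_j=\frac{\mu_j\beta_0}{\overline{\beta_0}}.\tag{3.11}
$$

For even $N$ we define
$$
\mathcal W=\begin{cases}\{(a,b):[a][b]>0\},&n\ge2,\\[2pt]\{(a,b):ab\neq0,\ e^{P_{N-1}/(NP_N)}\,a/b\in\mathbb R\},&n=1.\end{cases}
$$
We also put $L_\infty=F_{\ell+1}$ for even $N$, and $L_\infty=\{z\in F_\ell:a\in E_+(1),\ b\in E_-(0)\}$ for odd $N$. In both cases $\dim L_\infty=nN$.

**Theorem 3.7.** *Let $N\ge3$.*

*(a) Every $z\in\mathcal K_{\mathcal H}$ lies in $F_\ell$ and satisfies $Q(z)\ge0$. Suppose also $z_\ell\ne0$. If $N$ is even, then $(a,b)\in\mathcal W$. If $N$ is odd, then $Q(z)>0$ or both $a$ and $b$ are nonzero.*

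*(b) $\mathcal N(s)\to L_\infty$ as $s\to+\infty$ along the real axis. In particular, $F_{\ell+1}\subset L_\infty\subset\mathcal K_{\mathcal H}$.*

*(c) If $N$ is odd, $\mathcal H$ is simple and $t_1,\dots,t_n$ are rationally independent, then*
$$
\mathcal K_{\mathcal H}=L_\infty\cup\bigcup_{\rho\ge0}\big\{z\in F_\ell:\ |a_j|=e^{\rho\epsilon_jt_j}|b_j|\text{ for all }j\big\}.
$$

*Proof.* (a) Let $\mathcal A_ex=sx$, $\operatorname{Re}s\to\infty$ and $\tau(h)\to z$. Then $Q(z)\ge0$ by (3.1). By (3.8) we have $M\lesssim|k|^{-\ell}$, so (3.4) gives $z\in F_\ell$. Moreover, $k^\ell x$ is a high-frequency sequence satisfying (3.6).

If $\sigma\operatorname{Im}k\to-\infty$, Lemmas 3.4(b) and 3.5 give $z\in L_\infty$. For even $N$ this means $z_\ell=0$. For odd $N$, (3.2) gives $Q(z)>0$ unless $z_\ell=0$.

If $\operatorname{Im}k$ is bounded, Lemmas 3.4(c) and 3.5 show that $a=0$ if and only if $b=0$. This settles odd $N$. For even $N$ and $z_\ell\neq0$, both $[a]$ and $[b]$ have the sign $\sigma$. If $n=1$, every density is simple, and a constant frame gives $i\gamma_1=P_{N-1}/(NP_N)$. Then (3.11) forces $\lambda_1=\pm1$, so $(a,b)\in\mathcal W$.

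(b) For real $s\to+\infty$ we have $\sigma\operatorname{Im}k\to-\infty$. Every limit of the spaces $\mathcal N(s)$ in the Grassmannian is therefore contained in $L_\infty$. The dimensions agree, so the limit equals $L_\infty$.

(c) The inclusion $\subset$ follows from the proof of (a) and from (3.10), with $\rho=-\sigma\lim\operatorname{Im}k$.

Conversely, let $z$ belong to the set with parameter $\rho$. Take $\sigma=1$ and choose $\mu_j$ with $|\mu_j|=e^{\rho t_j}$ such that $z$ satisfies (3.10). By Kronecker's theorem there are real $\eta\to\infty$ such that $k=\eta-i(\rho+1/\eta)$ satisfies $e^{ikt_j}\to\mu_j$ for all $j$. Since $N\ge3$, we have $\operatorname{Re}s\gtrsim\eta^{N-2}\to\infty$.

Along a subsequence, $\mathcal N(s)$ converges to a subspace $L\subset\mathcal K_{\mathcal H}$. This subspace is contained in the subspace of $F_\ell$ defined by (3.10), which has dimension $2n(\ell+1)-n=nN$. The two subspaces coincide, so $z\in L$. ∎

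Together with Proposition 3.3, part (c) decides well-posedness for $m=nN$ for each density satisfying its hypotheses. The resulting test is analogous to the Hale–Silkowski stability criterion for difference equations [8, Chapter 9]. We can now prove the main result.

**Theorem 3.8.** *Let $N\ge3$ and $m=nN$, and fix $P_0,\dots,P_N$, $W_B$ and $W_C$. System (1.1) is well-posed for every density $\mathcal H$ if and only if the following two conditions hold.*

*(i) $V\cap F_{\ell+1}=\{0\}$. Equivalently, the columns of $W_B$ that act on $z_{\ell+1},\dots,z_{N-1}$ are linearly independent.*

*(ii) If $N$ is odd, there is $c>0$ such that*
$$
Q(z)\le-c|a|^2\ \text{ on }V\cap F_\ell\qquad\text{or}\qquad Q(z)\le-c|b|^2\ \text{ on }V\cap F_\ell .
$$
*If $N$ is even, then $Q(z)<0$ for all $z\in V\cap F_\ell$ with $(a,b)\in\mathcal W$.*

*Proof.* If (i) and (ii) hold, Theorem 3.7(a) gives $V\cap\mathcal K_{\mathcal H}=\{0\}$ for every density, and Proposition 3.3 applies.

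Conversely, assume well-posedness for every density. Condition (i) follows from Proposition 3.3 and Theorem 3.7(b). It remains to prove (ii).

*Odd order.* Let $z\in F_\ell$ satisfy either $Q(z)>0$, or $Q(z)=0$ with $a,b\ne0$. We construct a density with $z\in\mathcal K_{\mathcal H}$.

Take constant, rationally independent $\kappa_j$, so that Theorem 3.7(c) applies. By Witt's theorem, a vector $v\neq0$ has, in a suitable frame, any prescribed nonzero coordinate vector with $\sum\epsilon_j|v_j|^2=[v]$. If $b=0$, then $[a]>0$, and we can arrange $a\in E_+(1)$. This gives $z\in L_\infty$. The case $a=0$ is symmetric.

Now let $a,b\neq0$. We have $[a]\ge[b]$. Unless $J$ is negative definite, choose the frame at $0$ so that $b_j\ne0$ for some $j$ with $\epsilon_j=1$. The function
$$
\rho\mapsto\sum_j\epsilon_je^{2\rho\epsilon_jt_j}|b_j|^2
$$
starts at $[b]$. It tends to $+\infty$, or to $0>[a]$ if $J$ is negative definite. Hence it equals $[a]$ for some $\rho\ge0$. Choose the frame at $1$ so that $a_j=e^{\rho\epsilon_jt_j}b_j$. Then $z\in\mathcal K_{\mathcal H}$.

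By Proposition 3.3, $V$ contains no such $z$. Thus $Q\le0$ on $V\cap F_\ell$, and the null space of this semidefinite form lies in $\{a=0\}\cup\{b=0\}$. Being a subspace, it lies in one of these two sets. This is (ii).

*Even order.* By (i) and a dimension count, $V$ is a graph:
$$
V=\{z:\ z_j=\Lambda_j(z_0,\dots,z_\ell)\text{ for }\ell<j<N\}.
$$
Fix $z\in V\cap F_\ell$ with $(a,b)\in\mathcal W$, and let $\sigma$ be the common sign of $[a]$ and $[b]$. We construct a density for which $A$ has eigenfunctions whose traces tend to $z$.

*Step 1: the density.* Choose $\kappa_1$ with $\kappa_1(0)/\kappa_1(1)=[a]/[b]$. Let the other $\kappa_j$ be constant multiples of $\kappa_1$ such that the $t_j$ are rationally independent. If $n=1$, a constant frame gives $a_1=\pm g_1b_1$, by the definition of $\mathcal W$.

If $n\ge2$, take a smooth frame $(v_j)$ with $v_1(0)=b/|[b]|^{1/2}$ and $v_1(1)=a/|[a]|^{1/2}$. Let $\epsilon=\epsilon_1\epsilon_2$, and let $\chi\in C_c^\infty(0,1)$ be nonzero with $0\le\chi\le\frac12$. For $\theta\in\mathbb R$ put
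$$
e_1=\sqrt{1-\epsilon\chi^2}\,v_1+\chi e^{i\theta\zeta}v_2,\qquad e_2=\sqrt{1-\epsilon\chi^2}\,v_2-\epsilon\chi e^{-i\theta\zeta}v_1,
$$
and $e_j=v_j$ for $j>2$. This is a $J$-orthonormal frame with the same end values. Its phase $\gamma_1=\epsilon\theta\int_0^1\chi^2d\zeta+O(1)$ is continuous in $\theta$, so we can choose $\theta$ with $\gamma_1=0$.

In both cases we now have $a_1=\pm g_1b_1$ and $a_j=b_j=0$ for $j\ge2$. By Kronecker's theorem there are real $k_\nu\to\infty$ for which the numbers in (3.11) are $\lambda_1=\pm1$, with this same sign, and $\lambda_j=i$ for $j\ge2$.

*Step 2: the eigenfunctions.* Let $k=k_\nu+\eta$ with $\eta\in\mathbb C$, $|\eta|<1$. To a solution of $\mathcal A_ex=i\sigma k^Nx$ associate the data
$$
\mathbf d=\big((w_q(0))_{0\le q\le N},\ (w_{-q}(1))_{0<q<N}\big),
$$
which lie in a fixed space of dimension $nN$. For large $\nu$ we have $M\lesssim|\mathbf d|$ uniformly in $\eta$, since a sequence with $M=1$ and $\mathbf d\to0$ would contradict Lemma 3.4(a),(c). Thus every $\mathbf d$ determines exactly one solution, and this solution is holomorphic in $\eta$. Writing $\tilde z$ for its trace, define the square matrix $T_\nu(\eta)$ by
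$$
T_\nu(\eta)\mathbf d=\Big(k^{-j}\big(\tilde z_j-\Lambda_j(\tilde z_0,\dots,\tilde z_\ell)\big)\Big)_{\ell<j<N}.
$$
By (3.4), these matrices are uniformly bounded, and the terms containing $\Lambda_j$ are $O(|\mathbf d|/|k|)$. By Lemmas 3.4(a) and 3.6, all limit amplitudes are determined by $\mathbf d$ and $\eta$. Hence $T_\nu$ converges pointwise, and therefore locally uniformly, to a holomorphic function $T$.

The equation $T(\eta)\mathbf d=0$ says that (3.6) holds for some pair $(\tilde a,\tilde b)$. Equivalently, $\mathbf d$ is given by (3.7) for a pair $(\tilde a,\tilde b)\in E_\sigma(1)\times E_\sigma(0)$ that satisfies (3.11) with $\lambda_je^{i\eta t_j}$ in place of $\lambda_j$. For $\eta=0$ these pairs are the multiples of $(a,b)$. For small $\eta\ne0$ only the zero pair qualifies.

Thus $\det T$ has an isolated zero at $0$. By Hurwitz's theorem there are $\eta_\nu\to0$ and unit vectors $\mathbf d_\nu$ with $T_\nu(\eta_\nu)\mathbf d_\nu=0$. The corresponding solutions are eigenfunctions of $A$, with eigenvalues $s_\nu$. Along a subsequence, $\mathbf d_\nu$ converges to a nonzero element of $\ker T(0)$.

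Multiply these eigenfunctions by $k^{-\ell}$ and a suitable constant, and call the result $x_\nu$. Then $\|x_\nu\|\lesssim|k|^{-\ell}\to0$. The traces of order less than $\ell$ tend to zero, and the trace of order $\ell$ tends to $(a,b)$. Since $V$ is a graph, $\tau(h_\nu)\to z$.

*Step 3: the inequality.* On $D(A)$ we have $|\tau(h)|\lesssim|\mathcal Cx|$. Apply (2.2) with $s=r+i\operatorname{Im}s_\nu$, and then (3.1):
$$
|\tau(h_\nu)|^2\lesssim(r-\operatorname{Re}s_\nu)\|x_\nu\|^2=-Q(\tau(h_\nu))+O(\|x_\nu\|^2).
$$
In the limit, $|z|^2\lesssim-Q(z)$. Hence $Q(z)<0$. ∎

For odd $N$, condition (ii) has the form of the one-sided dissipation inequality used in [17] to prove exponential stability of first-order systems. Here it is imposed on the middle derivative, and it decides well-posedness.

**Corollary 3.9.** *Let $N\ge3$.*

*(a) For any $m$, conditions (i) and (ii) imply that (1.1) is well-posed and regular for every density.*

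*(b) Let $m=nN$, and suppose (1.1) is well-posed for a given density. Then it is regular, and for $r$ larger than the growth bound,*
$$
\|(r+i\omega-A)^{-1}\|=O(|\omega|^{-2\ell/N}),\qquad|\omega|\to\infty .
$$
*In particular, the semigroup is differentiable and compact for $t>0$, and does not extend to a group.*

*Proof.* In both cases $V\cap\mathcal K_{\mathcal H}=\{0\}$, which gives well-posedness in (a). By Theorem 3.7(b), $W_B$ is bijective on $L_\infty=\lim_{s\to+\infty}\mathcal N(s)$. Hence $\mathcal G(s)$ converges.

For the resolvent bound, let $x\in D(A)$ and $f=(r+i\omega-A)x$. By (3.8) and (2.2),
$$
\|x\|\lesssim M\lesssim|k|^{-\ell}\|x\|^{1/2}\|f\|^{1/2}+|k|^{1-N}\|f\|.
$$
Since $2\ell\le N-1$, this gives $\|x\|\lesssim|k|^{-2\ell}\|f\|$. A resolvent bound $o(1/\log|\omega|)$ on such a line implies differentiability for $t>0$ [13, Section 2.4]. Compactness follows because $D(A)$ is compactly embedded in $X$. ∎

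**Remark 3.10.** For $N=2$ we have $\ell=0$, so no rescaling takes place in the proof of Theorem 3.7(a). By (3.1), $\|x\|\to0$, and Lemmas 3.4 and 3.5 give $a=b=0$. A dimension count then yields $\mathcal K_{\mathcal H}=F_1$, and Proposition 3.3 reduces to the criterion of [7, Theorem 3.5]. For $N\ge3$, waves of amplitude $|k|^{-\ell}$ have vanishing energy but remain visible in $z_\ell$. This is the origin of condition (ii).

## 4. Passive systems with any number of inputs

In this section $N\ge2$ and $m$ are arbitrary, $P_0^*=-P_0$, and (1.1) is impedance passive. Thus
$$
R(z):=\operatorname{Re}\langle W_{B,1}z,W_Cz\rangle-Q(z)\ge0,\qquad z\in\ker W_{B,2}.
$$
In particular, $Q\le0$ on $V$, the operator $A$ generates a contraction semigroup, and $V_0=\{z\in V:Q(z)=0\}$ is a subspace. We define
$$
d=\min\{j\ge0:\ V_0\cap F_{j+1}\subset\ker W_C\}.
$$
This is the differential order of the output on $V_0$. It satisfies $d\le N-1$ and does not depend on $\mathcal H$.

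We first show that dissipative boundary conditions do not support a pure boundary layer.

**Lemma 4.1.** *If $\mathcal A_ex=(1+i\omega)x$ and $|\omega|$ is large, then $M\lesssim\|x\|+\operatorname{dist}(\tau(h),V)$.*

*Proof.* Let $D_tz=(t^jz_j)_j$. Choose a basis of $V$ adapted to the subspaces $V\cap F_j$. It shows that, as $|t|\to\infty$, $D_t^{-1}V$ converges to
$$
\hat V=\bigoplus_j\{z_j:z\in V\cap F_j\}.
$$
This space is invariant under every $D_t$. Let $Q_N$ be the part of $Q$ containing $P_N$. As $t\to+\infty$, $t^{1-N}Q(D_tz)\to Q_N(z)$ locally uniformly in $z$. Hence $Q_N\le0$ on $\hat V$.

Suppose the lemma is false. Then there is a high-frequency sequence with $M=1$, $\operatorname{Im}k\to0$, $\|x\|\to0$ and $\operatorname{dist}(\tau(h),V)\to0$. By Lemma 3.4, the limits of the waves vanish, but not all limit amplitudes do. Therefore the functions
$$
\psi_0(\theta)=\sum_{0<q<N}e^{i\xi_qK(0)\theta}w_q^0\quad(\theta\ge0),\qquad\psi_1(\theta)=\sum_{0<q<N}e^{i\xi_{-q}K(1)\theta}w_{-q}^1\quad(\theta\le0)
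$$
are not both zero. They decay exponentially and satisfy $P_N\psi_p^{(N)}=i\sigma\mathcal H(p)^{-1}\psi_p$ for $p=0,1$. By (3.4), their derivatives at $\theta=0$ form the vector $\hat z=\lim D_k^{-1}\tau(h)$, which lies in $\hat V$.

For $t>0$ the functions $\psi_p(t\,\cdot)$ have boundary values $D_t\hat z\in\hat V$. Write $Q_N(\cdot,\cdot)$ for the sesquilinear form of $Q_N$. Integration by parts on the two half-lines gives
$$
4Q_N(D_t\hat z,\hat z)=i\sigma(t^N-1)I(t),\qquad I(t)=\sum_{p=0,1}\int\psi_p(\theta)^*\mathcal H(p)^{-1}\psi_p(t\theta)\,d\theta .
$$
Taking $t=1$ gives $Q_N(\hat z)=0$. Since $Q_N$ is semidefinite on $\hat V$, the left-hand side vanishes for every $t$. Thus $I(t)=0$ for $t\ne1$, and by continuity $I(1)=0$. This forces $\psi_0=\psi_1=0$, a contradiction. ∎

**Theorem 4.2.** *Let $N\ge2$, let $P_0^*=-P_0$, and let $\mathcal H$ be any density.*

*(a) If (1.1) is impedance passive, then $\|\mathcal G(1+i\omega)\|\lesssim(1+|\omega|)^{2d/N}$. In particular, the system is well-posed if $d=0$.*

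*(b) If (1.1) is impedance energy-preserving, then*
$$
0<\limsup_{|\omega|\to\infty}|\omega|^{-2d/N}\|\mathcal G(1+i\omega)\|<\infty .
$$
*In this case the system is well-posed if and only if*
$$
\operatorname{rank}\begin{bmatrix}\widetilde W_B\\\widetilde W_C\end{bmatrix}=\operatorname{rank}\widetilde W_B,\tag{4.1}
$$
*where the tilde means that the $2n$ columns acting on $z_0$ are deleted.*

*Proof.* (a) Let $\mathcal Ax=(1+i\omega)x$, with trace $z$, input $u$ and output $y$. On $\ker W_{B,2}$, the nonnegative form $|u|^2+R(z)+\sum_{j\le d}|z_j|^2$ vanishes only on $V_0\cap F_{d+1}$, where $y=0$. Hence
$$
|y|^2\lesssim|u|^2+R(z)+\sum_{j\le d}|z_j|^2 .
$$
By (3.1), $\|x\|^2+R(z)\le|u||y|$. Also $\operatorname{dist}(z,V)\lesssim|u|$. For large $|\omega|$, Lemma 4.1 and (3.4) give $|z_j|\lesssim|k|^d(\|x\|+|u|)$ for $j\le d$. Consequently
$$
|y|^2\lesssim|k|^{2d}\big(|u|^2+|u||y|\big),
$$
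and so $|y|\lesssim|k|^{2d}|u|$. Bounded $\omega$ are covered by continuity. If $d=0$, Theorem 2.2(c) gives well-posedness.

(b) Now $V_0=V$, and $A$ is skew-adjoint with compact resolvent. Let $(\phi_\nu)$ be an orthonormal basis with $A\phi_\nu=i\omega_\nu\phi_\nu$, and put $k_\nu=(1+|\omega_\nu|)^{1/N}$. We first show that
$$
|\mathcal C\phi_\nu|^2\le\|\mathcal G(1+i\omega_\nu)\|,\qquad\#\{\nu:k_\nu\le t\}\lesssim t\quad(t\ge1).\tag{4.2}
$$

For the first bound, solve $\mathcal Ax=(1+i\omega_\nu)x$ with input $u=\mathcal C\phi_\nu$. The polarized energy balance gives $\langle x,\phi_\nu\rangle=|u|^2$. Hence
$$
|u|^4\le\|x\|^2=\operatorname{Re}\langle u,\mathcal G(1+i\omega_\nu)u\rangle .
$$

For the second bound, let $x$ lie in the span of the $\phi_\nu$ with $k_\nu\le t$. Then $\|h\|_{H^N}\lesssim t^N\|h\|_{L^2}$, and interpolation gives $\|h'\|_{L^2}\le Ct\|h\|_{L^2}$. If $h$ has mean zero on each of $p>Ct$ equal subintervals, Poincaré's inequality forces $h=0$. The span therefore has dimension at most $np$, and we may take $p\lesssim t$.

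Next choose $z\in V\cap F_d$ with $W_Cz\ne0$. Such a $z$ exists by the minimality of $d$ if $d\geq1$, and by Assumption 3.1 if $d=0$. At each endpoint take the Taylor polynomial prescribed by $z$, and multiply it by a fixed smooth cutoff rescaled to length $1/t$. For large $t$ this gives $x_t\in D(A)$ with trace $z$ and
$$
\|x_t\|+t^{-N}\|Ax_t\|\lesssim t^{-d-1/2}.
$$
Expanding $x_t$ in the basis $(\phi_\nu)$ and using the Cauchy–Schwarz inequality, we obtain
$$
0<|W_Cz|^2=|\mathcal Cx_t|^2\lesssim t^{-2d-1}\sum_\nu\frac{|\mathcal C\phi_\nu|^2}{1+(k_\nu/t)^{2N}}.\tag{4.3}
$$

If the upper limit in (b) were zero, (4.2) would give $|\mathcal C\phi_\nu|^2=o(k_\nu^{2d})$. Since $2d+1<2N$, dyadic summation with the counting bound shows that the sum in (4.3) would be $o(t^{2d+1})$. This is a contradiction.

By (a) and Theorem 2.2(a), well-posedness is therefore equivalent to $d=0$. This means $V\cap F_1\subset\ker W_C$, which is (4.1). ∎

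**Corollary 4.3.** *If $P_0^*=-P_0$ and (1.1) is impedance energy-preserving and well-posed, then $m\le2n$. In particular, for $N\ge3$ no such system has full control and observation.*

*Proof.* The matrix $W_C$ maps $V$ onto $\mathbb C^m$. By (4.1), this map factors through $z\mapsto z_0\in\mathbb C^{2n}$. ∎

## 5. Examples

### 5.1. The linear Korteweg–de Vries equation

Consider $\partial_tx=-h'''-h'$ with $n=1$ and
$$
u=\big(h''(1),\ h''(0),\ h'(1)-\alpha h'(0)\big),\qquad y=\big(h(1),\ h(0),\ h'(0)\big).
$$
Here $J=1$ and $\ell=1$. For every density, Theorem 3.7(c) gives $\mathcal K_{\mathcal H}=\{z\in F_1:|a|\ge|b|\}$. Hence, for each density, the system is well-posed if and only if $|\alpha|<1$.

In that case the semigroup is smoothing, by Corollary 3.9. Russell and Zhang [14] found such an effect for a related problem with point dissipation on the circle.

### 5.2. A fourth-order Schrödinger equation

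Consider $\partial_tx=ih''''$ with $n=1$. Then $Q=\frac12\operatorname{Re}\big[i\overline hh'''-i\overline{h'}h''\big]_0^1$.

First impose $z_2=z_3=0$, except for one input. The pair $u=\frac i2h'''(1)$, $y=h(1)$ is energy-preserving with $d=0$, so it is well-posed. The pair $u=-\frac i2h''(1)$, $y=h'(1)$ is energy-preserving with $d=1$. It is not well-posed for any density, and $\mathcal G(1+i\omega)$ has peaks of order $|\omega|^{1/2}$.

Next take $y=(z_0,z_1)$ and
$$
u=\big(z_3,\ -ih''(1)+\alpha_1h'(1),\ ih''(0)+\alpha_0h'(0)\big).
$$
Condition (i) holds, and on $V\cap F_1$ we have $Q=-\frac12(\operatorname{Re}\alpha_1|a|^2+\operatorname{Re}\alpha_0|b|^2)$. By Theorem 3.8, the system is well-posed for every density if and only if $\operatorname{Re}\alpha_0$ and $\operatorname{Re}\alpha_1$ are nonnegative and not both zero.

### 5.3. A system that detects the golden ratio

Diophantine conditions are familiar in the controllability of networks [5]. In this example they decide well-posedness.

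Let $n=2$, $\mathcal H=\operatorname{diag}(1,\alpha^{-6})$ with $1\le\alpha\le2$, and $\partial_tx=-ih^{(6)}$. Take $y=(z_0,z_1,z_2)$ and
$$
u=\big(z_4,\ z_5,\ h'''(0),\ v\big),\qquad v=-ih'''(1)+\begin{bmatrix}1&-g\\-g&1\end{bmatrix}h''(1).
$$

**Proposition 5.1.** *Let $g=\sqrt{1+\pi^4/32}$. The system is well-posed if and only if $\alpha$ is irrational and all but finitely many partial quotients of its continued fraction equal $1$.*

*Proof.* If $g$ is replaced by $0$, then $Q=-\frac12|a|^2$ on $V\cap F_2$, and the system is well-posed by Theorem 3.8. Its two components decouple. The transfer function from $v$ to $h''(1)$ is $\operatorname{diag}(G(s),G(\alpha^6s))$, with a scalar function $G$ that is bounded on a right half-plane.

On $\mathcal N(s)$, the inputs for the actual $g$ are obtained from those for $g=0$ by a bounded matrix with determinant $1-g^2G(s)G(\alpha^6s)$. By (3.3), well-posedness fails exactly when
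$$
g^2G(s)G(\alpha^6s)\to1\quad\text{along a sequence with }\operatorname{Re}s\to\infty.\tag{5.1}
$$
Since $J=I$, the proof of Theorem 3.7(a) shows that $G(s)\to0$ if $\sigma=-1$ or $|\operatorname{Im}k|\to\infty$. We may therefore assume $s=ik^6$ with $\operatorname{Im}k$ negative and bounded.

A scalar solution is the sum of $h_w=c_+e^{ik\zeta}+c_-e^{-ik\zeta}$ and two boundary layers. The layer at $0$ is annihilated by $\partial^2+\sqrt3k\partial+k^2$, and the layer at $1$ by $\partial^2-\sqrt3k\partial+k^2$. The conditions $z_4=z_5=0$ bound the layer coefficients by a multiple of $|c_+|+|c_-|$, which we normalize to $1$. Up to exponentially small errors,
$$
h^{(j+2)}\pm\sqrt3k\,h^{(j+1)}+k^2h^{(j)}=\pm\sqrt3k\,h_w^{(j+1)},
$$
with the upper sign at $0$ and the lower sign at $1$. At $0$, the case $j=3$ gives $h_w=c\sin k\zeta$. At $1$, the cases $j=3$ and $j=2$ give
$$
h'''(1)=-\sqrt3ck^3\sin k,\qquad h''(1)=\sqrt3ck^2(\cos k-\sqrt3\sin k).
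$$
Hence
$$
G(ik^6)=\frac{\cos k-\sqrt3\sin k+o(1)}{\cos k-\sqrt3\sin k+ik\sin k+o(1)}.
$$

Let $p$ and $q$ be integers nearest to $\operatorname{Re}k/\pi$ and $\alpha\operatorname{Re}k/\pi$. If $|k(k-\pi p)|\to\infty$, then $G(s)\to0$. If $ik(k-\pi p)\to\lambda$, then $\operatorname{Re}\lambda\ge0$ and $G(s)\to1/(1+\lambda)$. The same holds for $\alpha k$ and $q$, with a limit $\tilde\lambda$. When both limits are finite,
$$
\tilde\lambda=\alpha^2\lambda+i\pi^2\alpha\theta,\qquad\theta=\lim p(\alpha p-q).
$$
Conversely, every finite limit point $\theta$ of $p(\alpha p-q)$ as $p\to\infty$ occurs together with every $\lambda$ satisfying $\operatorname{Re}\lambda\ge0$. Indeed, take $k=\pi p-i(\lambda+1/p)/(\pi p)$, for which $\operatorname{Re}s\to\infty$.

Thus (5.1) holds exactly when, for some such $\theta$, the equation
$$
(1+\lambda)(1+\alpha^2\lambda+i\pi^2\alpha\theta)=g^2
$$
has a root with $\operatorname{Re}\lambda\ge0$. It has a purely imaginary root exactly when
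$$
|\theta|=\theta_*:=\frac{(\alpha+\alpha^{-1})\sqrt{g^2-1}}{\pi^2}=\frac{\alpha+\alpha^{-1}}{4\sqrt2}.
$$
For $\theta=0$ there is a positive root. As $|\theta|\to\infty$, the real parts of the roots tend to $-1$ and $-\alpha^{-2}$. By continuity, there is a root in the closed right half-plane if and only if $|\theta|\le\theta_*$.

Well-posedness is therefore equivalent to
$$
\liminf_{p\to\infty}\,p\operatorname{dist}(p\alpha,\mathbb Z)>\theta_* .
$$
By the theorem of Hurwitz and Markov [4, Chapters I and II], this lower limit equals $1/\sqrt5$ for the numbers $\alpha$ in the statement, and is at most $1/\sqrt8$ for all others. Since $1/\sqrt8\le\theta_*\le5/(8\sqrt2)<1/\sqrt5$, the result follows. ∎

## 6. Conclusion and perspectives

For complex systems of order $N\ge3$ with full control and observation, well-posedness for every $C^1$ density is equivalent to a rank condition on the high traces together with dissipation in the middle trace. For energy-preserving systems of order $N\ge2$, the rank condition (4.1) decides well-posedness for each density and any number of inputs.

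For systems with $m<nN$ that do not preserve energy, Corollary 3.9(a) and Theorem 4.2(a) give only sufficient conditions. Systems with a singular leading coefficient, and the Rayleigh beam proposed in [7], are not covered. Since Proposition 3.3 rests only on the energy balance and a generation theorem, computing the cone $\mathcal K_{\mathcal H}$ may be a way to treat them as well.
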